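# Minimax-Optimal Conservative Offline Policy Adaptation in Multi-Agent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Conservative offline adaptation uses a target agent's logged behavior to learn a policy that performs well against every opponent consistent with the log. The guarantee of Wu et al. for Constrained Self-Play (CSP) concerns an objective that refers to the target's true policy. This paper proves a guarantee for an objective that uses only the game and the data. It holds for every coverage pattern, applies to randomized comparators, and is minimax optimal up to a universal constant. With $S$ states, $A_1$ learner actions and $A_2$ target actions, the governing complexity is $S\min\{A_2,\log A_1\}$. A new objective is necessary: with polynomially many actions, the best worst-case rate of CSP from $N$ samples is $N^{-1/4}$, compared with $N^{-1/2}$ for ours, up to logarithms. We also show that the original bound fails for every discount factor, and we determine its best possible replacement constant.

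## 1 Introduction

An agent in a multi-agent game can often do better than equilibrium play if it knows how the other participant behaves. In **offline policy adaptation**, this knowledge comes from a fixed dataset, while the game itself is available for training. Wu et al. [1] propose to optimize the worst-case return over opponents that agree with the target on the dataset. Their main result, [1, Theorem 4.8], bounds the loss caused by relaxing this agreement to a KL constraint of radius $\delta$.

Three difficulties remain. The first is *unknown behavior*: the constraint is centered at the true target policy, and a single radius must serve every logged state, including states seen only once. The second is *overfitting by randomization*: we show that a learner can mix many actions that look good by chance, producing a spurious advantage that the CSP proxy cannot cheaply remove. The third is *error accumulation* over time, which the published bound understates.

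We address the first two with a **sequential proxy**. The learner chooses the states at which it relies on data. At these states the proxy sees the learner's action, and its deviations are charged to one shared likelihood budget. Theorem 4.7, our main result, bounds the loss of the resulting policy, and Theorem 4.8 gives a matching lower bound. Theorem 4.1 settles the third difficulty. Theorem 5.1 identifies the slower rate of unmodified CSP.

## 2 Related Work

**Opponent exploitation.** Data-biased responses [2] vary their trust in an opponent model with the observation counts. Li and Huang [3] certify the downside of restricted responses. Our benchmark is that of [1]. Our coverage coefficient is related to unilateral concentrability [4], which was introduced for learning equilibria.

**Offline RL.** The closest rates are those of Li et al. [5] for single-agent MDPs with rewards in $[0,1]$. They need $\tilde O(SC/((1-\gamma)^3\varepsilon^2))$ samples, where $C$ is a clipped concentrability coefficient of a deterministic optimal policy. Wang et al. [6] reach this order asymptotically with uncertainty sets that need not contain the true model, an idea we also use. Likelihood-constrained pessimism [7, 8] pays for the log-size of the model class, which is $\tilde O(SA_2)$ for tabular targets. These guarantees require coverage of the comparator. Ours allows the comparator to leave the data and face an adversary there, and it has no logarithmic slack. On the other hand, our coefficient is unclipped, and the algorithms of [5, 6] run in polynomial time.

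**Perturbation bounds.** Lobel and Parr [9] give a tight simulation lemma in total variation. The order $\sqrt{\delta/(1-\gamma)}$ under KL perturbations follows from the chain rule and Pinsker's inequality; see the proof of Lemma 4.10 in [10]. The contribution of Theorem 4.1 is the optimal constant. Its extremal example is a discrete form of Émery's parabolic martingale [11].

**Proof techniques.** We use the dual form of KL projection [12], total-variance and self-bounding arguments [13, 5], and offset empirical processes [14]. Our packing estimate combines Dudley's random separation argument [15] with Warren's theorem [16]. Related covering bounds appear in [17].

## 3 Preliminary

Consider a known two-player game with $S$ states, action sets of sizes $A_1,A_2\ge2$, transition kernel $P$, initial distribution $p_0$, and discount $\gamma\in(0,1)$. The learner plays $a$, the target plays $b$, and the learner receives $r(s,a,b)$. Policies are stationary. We write $V^{\pi,\mu}$ for the value, $J(\pi,\mu)$ for the return, and $d_{\pi,\mu}(s)=\sum_t\gamma^t\Pr(s_t=s)$. For a distribution $\nu$, let $\nu[g]$ be the mean of $g$. Set $Q_V=r+\gamma PV$. The letters $c,c'$ denote universal constants. In examples, surplus actions are copies of the listed ones.

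Let $R_M>0$ bound $|V^{\pi,\mu}(s)|$ for all $\pi,\mu,s$, and let $\underline V=\min_{\pi,\mu}V^{\pi,\mu}$. Replacing $r$ by $(r+\gamma P\underline V-\underline V)/(2R_M)$ divides all differences of returns by $2R_M$. By the Bellman optimality equations over joint actions, this *normalized* game and its largest value $w=\max_{\pi,\mu}V^{\pi,\mu}$ satisfy

$$r\ge0,\qquad r+\gamma Pw\le w\le1. \tag{1}$$

The target plays an unknown policy $\pi_B$. The dataset contains $n(s)$ independent draws from $\pi_B^s=\pi_B(\cdot|s)$ at each state, with empirical distribution $\hat\pi_B^s$. Let $N=\sum_s n(s)\ge1$ and $D=\{s:n(s)>0\}$. The counts are fixed, which covers independently sampled states by conditioning. Corollary 4.9 treats trajectories.

For $U\subseteq D$, let $\mathcal C_U$ be the set of policies equal to $\pi_B$ on $U$, and define

$$W_U(\pi)=\min_{\nu\in\mathcal C_U}J(\pi,\nu).$$

Then $W_U(\pi)\le W_D(\pi)\le J(\pi,\pi_B)$. An optimal risk-free policy $\pi^*$ maximizes $W_D$, and the *gap* of $\pi$ is $W_D(\pi^*)-W_D(\pi)$.

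Wu et al. analyze the objective

$$\max_\pi\min_\mu J(\pi,\mu)\quad\text{s.t.}\quad\max_{s\in D}D_{\rm KL}(\pi_B^s\|\mu^s)\le\delta. \tag{2}$$

Their algorithm CSP uses a behavior cloning penalty instead. Up to an additive constant, its objective is

$$\max_\pi\min_\mu\Big\{J(\pi,\mu)+\lambda\sum_{s\in D}n(s)D_{\rm KL}(\hat\pi_B^s\|\mu^s)\Big\}. \tag{3}$$

## 4 Conservative Offline Adaptation from Finite Data

Section 4.1 determines the loss of objective (2). Section 4.2 introduces an objective that does not refer to $\pi_B$, and Section 4.3 shows that it is optimal. The proofs are in Appendix A.

### 4.1 Relaxation Error in Offline Adaptation

**Theorem 4.1.** *Let $c_\gamma=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\sqrt t$. Every solution of (2) has gap at most $c_\gamma R_M\sqrt{2\delta}$. For each $\gamma$, the supremum of $\mathrm{gap}/(R_M\sqrt{2\delta})$ over all instances tends to $c_\gamma$ as $\delta\to0$.*

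We have $1<c_\gamma\le(1-\gamma)^{-1/2}$, and $c_\gamma$ is of order $(1-\gamma)^{-1/2}$. The bound $R_M\sqrt{2\delta}\,(1+2\gamma\delta/(1-\gamma)^2)$ of [1, Theorem 4.8] therefore fails for small $\delta$. The error is in inequality (16) of [1], which treats a visitation measure of mass $1/(1-\gamma)$ as a probability distribution.

### 4.2 Sequential Proxies

Throughout this subsection the game is normalized.

**Definition 4.2.** *Sequential proxy.* Let $U\subseteq D$. A $U$-proxy $\mu$ is an ordinary policy outside $U$. At $s\in U$, it observes $a$ and draws from a distribution $\mu^{s,a}$ on the target's actions and one extra action $\bot$. This action ends the game with reward $-1$, so we set $Q_V(s,a,\bot)=-1$. The cost of $\mu$ is

$$K_U(\mu)=\sum_{s\in U}n(s)\max_aD_{\rm KL}(\hat\pi_B^s\|\mu^{s,a}).$$

These extra powers are used only in training. Fix a failure probability $\eta\in(0,1)$ and put

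$$\iota=\min\{|D|A_2,\ S+|D|\log A_1\}+\log(1/\eta),\qquad \rho=c_0\iota,$$

where $c_0$ is the universal constant of Lemma 4.4. Our objective is

$$\max_{U\subseteq D}\ \max_\pi\ \widehat W_U(\pi),\qquad \widehat W_U(\pi)=\min_{\mu:\,K_U(\mu)\le\rho}J(\pi,\mu). \tag{4}$$

The extrema are attained by compactness and continuity.

**Definition 4.3.** *Coverage coefficient.* With $\kappa_\emptyset=0$, let

$$\kappa_U(\pi)=\max_{\nu\in\mathcal C_U}\max_{s\in U}\frac{d_{\pi,\nu}(s)}{n(s)}.$$

The learner does not need to know this coefficient.

When $A_2$ is large, the true target may violate the budget in (4). We therefore control the likelihood only in directions that affect values. A *test* is a family

$$f_s=\theta_s\big(q_s-\pi_B^s[q_s]\big),\qquad q_s=Q_V(s,a_s,\cdot),\qquad s\in D,$$

of functions on the target's real actions. Here the actions $a_s$ are arbitrary, $V\in[-1,1]^S$ and $\theta_s\in[0,1]$. We require $|q_s|\le1$ and $-1/2\le f_s\le1$. Define

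$$L(f)=\sum_sn(s)\hat\pi_B^s[\log(1+f_s)],\qquad v(f)=\sum_sn(s)\pi_B^s[f_s^2].$$

**Lemma 4.4.** *There is a universal $c_0$ such that, with probability at least $1-\eta$, every test satisfies*

$$-\rho-2v(f)\le L(f)\le\rho.$$

Call this event $\mathcal E$. The upper inequality shows that training never overstates performance.

**Proposition 4.5.** *On $\mathcal E$, we have $\widehat W_U(\pi)\le W_U(\pi)$ for all $U$ and $\pi$.*

The lower inequality limits the damage that a proxy can do.

**Proposition 4.6.** *On $\mathcal E$, for all $U$, $\pi$, all $U$-proxies $\mu$ of finite cost, and all $\beta\in(0,1/16]$,*

$$J(\pi,\mu)\ge W_U(\pi)-4\beta-\frac{2\kappa_U(\pi)\,(K_U(\mu)+\rho)}{\beta}.$$

### 4.3 Minimax-Optimal Adaptation

We now return to the original reward scale.

**Theorem 4.7.** *With probability at least $1-\eta$, every policy $\hat\pi$ solving (4) satisfies*

$$W_D(\hat\pi)\ \ge\ \max_{U\subseteq D}\ \max_\pi\Big\{W_U(\pi)-32R_M\sqrt{\kappa_U(\pi)\,\rho}\Big\}. \tag{5}$$

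*Suppose the proxies in (4) are also required to satisfy $D_{\rm KL}(\hat\pi_B^s\|\mu^{s,a})\le\delta$ for all $s\in U$ and $a$. On the same event, if $\max_{s\in D}D_{\rm KL}(\hat\pi_B^s\|\pi_B^s)\le\delta$, then (5) holds with $\min\{\kappa_U(\pi)\rho,\ \delta/(1-\gamma)\}$ under the square root.*

Taking $U=D$ and $\pi=\pi^*$ gives the benchmark of [1]. The second statement then also recovers the order of Theorem 4.1. A smaller $U$ discards poorly observed states, and $U=\emptyset$ guarantees the max-min value of the game with no loss. If $U$ contains every state reached by $(\pi,\pi_B)$, the benchmark is the true return $J(\pi,\pi_B)$. One policy meets all these guarantees at once.

**Theorem 4.8.** *Let $S,A_1,A_2\ge2$, $\gamma\in(0,1)$, $n\ge1$ and $\eta\le1/8$. There is a game with $R_M=1$ and $n$ observations at each of $S-1$ states, in which $\kappa_D(\pi)=\kappa:=1/((S-1)n)$ for every policy and target, with the following property. For every learner there is a target under which, with probability greater than $\eta$, the gap is at least $c\min\{1,\sqrt{\kappa\iota}\}$.*

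To express the rate in terms of $N$, consider instances with concentrability at most $C$, meaning $\kappa_D(\pi^*)\le C/((1-\gamma)N)$. For $C\ge4$, $N\ge CS/(1-\gamma)$ and $\eta\le1/8$, the minimax gap at confidence $1-\eta$ is

$$\Theta\left(R_M\min\left\{1,\ \sqrt{\frac{C\,\big(S\min\{A_2,\log A_1\}+\log(1/\eta)\big)}{(1-\gamma)N}}\right\}\right), \tag{6}$$

with universal constants.

**Corollary 4.9.** *Suppose $N$ pairs $(s_i,b_i)$ are collected by any adaptive process in which $b_i\sim\pi_B^{s_i}$ given $s_i$ and the earlier pairs. At each observed state, keep the first $n(s)$ observations, where $n(s)$ is the count rounded down to a power of two. Then Theorem 4.7 holds with $\iota$ increased by $S\log(2+\log_2N)$.*

## 5 Didactic Hadamard Example

This section shows that tuning the coefficient of CSP cannot yield Theorem 4.7.

**Theorem 5.1.** *(i) In a normalized game, let $N\ge16$ and $\lambda=N^{-3/4}$. With probability at least $1-\eta$, every solution $\pi_\lambda$ of (3) satisfies, for all $U$ and $\pi$,*

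$$W_D(\pi_\lambda)\ge W_U(\pi)-N^{-1/4}\Big(\frac2{1-\gamma}+\rho\log N+32N\kappa_U(\pi)\Big).$$

*(ii) For every sufficiently large power of two $n$, there are a four-state game and two targets with $R_M=1$, $A_1,A_2\le8n$, $N=n^2+n$ and $\kappa_D(\pi^*)\le2/N$, with the following property. For each fixed $\lambda\ge0$, under one of the targets, with probability at least $0.9$, every solution of (3) has gap at least $\gamma/(128\sqrt{n\log n})$.*

On the instances in (ii), with $\gamma$ and $\eta$ fixed, CSP loses $\Omega(N^{-1/4}/\sqrt{\log N})$, while objective (4) loses $O(\sqrt{\log N/N})$. Part (i) is proved in Appendix A. We prove (ii) here.

At the initial state the learner chooses between $s_1$ and $s_2$. It receives one reward there, and the game then enters a zero-reward absorbing state. The counts are $n(s_1)=n^2$ and $n(s_2)=n$. Put $t=1/(8\sqrt n)$ and $m=4n$.

- At $s_1$, the target chooses a sign, which is the reward. Under both targets its mean is $\epsilon=t/4$.
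- At $s_2$, the target chooses $b\in\{0,1,\dots,m\}$. The learner chooses $\pm h_j$, where $h_2,\dots,h_m$ are the nonconstant rows of the Sylvester–Hadamard matrix of order $m$. The reward is $\pm h_j(b)$, with $h_j(0)=0$. The first target is uniform on $\{1,\dots,m\}$, and the second always plays $0$.

Every action at $s_2$ has true value zero. A policy that goes to $s_1$ with probability $p$ therefore has gap $\gamma\epsilon(1-p)$, and $\kappa_D(\pi^*)=\gamma/n^2$.

By Hoeffding's inequality, with probability at least $1-2e^{-n/2048}-8/n$, the empirical mean $\hat\epsilon$ at $s_1$ lies in $[0,t/2]$ and

$$\max_j|\hat\pi_B^{s_2}[h_j]|\le2\sqrt{\log n/n}.$$

We work on this event, divide (3) by $\gamma$, and write $\lambda'=\lambda/\gamma$.

**Case 1: Overfitting by Randomization.** Suppose $\lambda'\ge n^{-3/2}$, and use the first target. Choose a set $G\subseteq\{1,\dots,m\}$ of size $n$ containing all observed actions. The vector $g=(\mathbf 1_G-1/4)/\sqrt n$ sums to zero and has Euclidean norm at most one. Hence $g=\sum_{j\ge2}\alpha_jh_j$ with $\sum\alpha_j^2\le1/m$, so $\sum|\alpha_j|\le1$. Thus $g$ is the payoff vector of a mixed action, with any leftover probability split equally between $\pm h_2$.

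For every distribution $\mu$ at $s_2$, we have $D_{\rm KL}(\hat\pi_B^{s_2}\|\mu)\ge-\log\mu(G)\ge1-\mu(G)$. Going to $s_2$ and playing $g$ therefore has objective at least

$$\frac{\mu(G)-1/4}{\sqrt n}+\frac{1-\mu(G)}{\sqrt n}=\frac3{4\sqrt n}.$$

Against the empirical proxy, any policy has objective at most $t/2+2(1-p)\sqrt{\log n/n}$. Every solution thus has $1-p\ge1/(4\sqrt{\log n})$.

**Case 2: Excessive Conservatism.** Suppose $\lambda'<n^{-3/2}$, and use the second target. Let the proxy play $0$ at $s_2$ and a sign with mean $\hat\epsilon-t$ at $s_1$. Its KL divergence at $s_1$ is at most the $\chi^2$ divergence, which is $t^2/(1-(\hat\epsilon-t)^2)\le2t^2$. Its penalty is then at most $2\sqrt n\,t^2=t/4$, so the objective is at most $-pt/2+t/4$. Going to $s_2$ and mixing uniformly guarantees zero. Every solution thus has $p\le1/2$.

In both cases the gap is at least $\gamma\epsilon/(4\sqrt{\log n})$, which proves (ii). $\square$

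## 6 Conclusion

Conservative offline adaptation can be carried out from data alone at the minimax rate (6). Unmodified CSP has a polynomially slower worst-case rate when action sets are large, because mixed actions can overfit. Sequential proxies remove this effect.

As in [1], our guarantees concern solutions of a max-min objective. We do not give an efficient algorithm for (4). We also leave open whether the extra $S\log\log N$ term for adaptively collected data is necessary.

## References

[1] C. Wu, P. Tang, J. Yang, Y. Hu, T. Lv, C. Fan, C. Zhang. Conservative offline policy adaptation in multi-agent games. NeurIPS, 2023.

[2] M. Johanson, M. Bowling. Data biased robust counter strategies. AISTATS, 2009.

[3] B. Li, L. Huang. Agents that certify their own exploits: Confidence-scheduled restricted responses for safe opponent exploitation. arXiv:2607.28520.

[4] Q. Cui, S. Du. When are offline two-player zero-sum Markov games solvable? NeurIPS, 2022.

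[5] G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. arXiv:2204.05275.

[6] Y. Wang, J. Xiong, S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. arXiv:2305.13289.

[7] M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. ICLR, 2022.

[8] Z. Wang, D. Zhou, J. Lui, W. Sun. Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.

[9] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249.

[10] Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903.

[11] M. Émery. On the Azéma martingales. Séminaire de Probabilités XXIII, 1989.

[12] J. Honda, A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. COLT, 2010.

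[13] M. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[14] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. COLT, 2015.

[15] R. Dudley. Central limit theorems for empirical measures. Annals of Probability, 1978.

[16] H. Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.

[17] Y. Zhang, J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. arXiv:2311.05116.

[18] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

# A Proof

## Proof of Theorem 4.1

*Upper bound.* Normalize the game. We first defer rewards so that each payment lies in $[0,1-\gamma]$. Set $y_0=0$ and

$$\bar r_t=\min\{1-\gamma,\ y_t+r_t\},\qquad z_t=\frac{y_t+r_t-\bar r_t}{\gamma},\qquad y_{t+1}=z_t\frac{1-w(s_{t+1})}{1-Pw(s_t,a_t,b_t)},$$

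with $y_{t+1}=0$ if $z_t=0$.

By induction, $0\le y_t\le1-w(s_t)$. Indeed, if $z_t>0$, then (1) gives

$$\gamma(z_t+Pw)\le y_t+w(s_t)-(1-\gamma)\le\gamma,$$

so $0<z_t\le1-Pw$. Under any policies, $\mathbb Ey_{t+1}=\mathbb Ez_t$. Telescoping gives $J=\sum_t\gamma^t\mathbb E\bar r_t$.

Let $\mu$ be feasible in (2), and let $\nu\in\mathcal C_D$ agree with it outside $D$. By the chain rule, the laws of the history through $(a_t,b_t)$ under $(\pi,\nu)$ and $(\pi,\mu)$ have KL divergence at most $(t+1)\delta$. The payment $\bar r_t$ is a fixed function of this history. Pinsker's inequality $\mathrm{TV}\le\sqrt{D_{\rm KL}/2}$ gives

$$J(\pi,\nu)-J(\pi,\mu)\le c_\gamma\sqrt{\delta/2}.$$

Every member of $\mathcal C_D$ is feasible, so the inner minimum in (2) lies between $W_D(\pi)-c_\gamma\sqrt{\delta/2}$ and $W_D(\pi)$. Comparing a solution with $\pi^*$ and multiplying by $2R_M$ proves the bound.

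*Sharpness.* Fix an integer $T\ge1$ and $\zeta\in(0,1)$. Take states $(t,x)$ with $0\le t<T$ and $x=\pm1$, starting from $(0,1)$, and a zero-reward absorbing state. All states are in $D$. The target chooses $b=\pm1$ and the learner receives $(1-\gamma)b$. The next state is $(t+1,b)$, or the absorbing state if $t+1=T$. Let

$$\pi_B(b|t,x)=\tfrac12\Big(1+bx\sqrt{t/(t+1)}\Big),\qquad\Delta=b\sqrt{t+1}-x\sqrt t.$$

Under $\pi_B$, the increment $\Delta$ has conditional mean zero and conditional variance one. Put $u=(1-\zeta)\sqrt{2\delta}$ and $\mu=\pi_B\cdot(1-u\Delta)$. The divergence at each state is $u^2/2+O_T(u^3)$, so $\mu$ is feasible for small $\delta$.

Let $x_t$ be the $t$-th chosen sign. The first $t$ increments sum to $x_t\sqrt t$. Hence $\mathbb E_{\pi_B}x_t=0$, and

$$\mathbb E_\mu x_t=\mathbb E_{\pi_B}\Big[x_t\prod_{j\le t}(1-u\Delta_j)\Big]=-u\sqrt t+O_T(u^2).$$

The return is zero against $\pi_B$. Against $\mu$ it is $-uc_{\gamma,T}+O_T(u^2)$, where $c_{\gamma,T}$ is the $T$-th partial sum of $c_\gamma$.

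Give the learner a second action at the initial state, which ends the game with reward $-(1-\zeta)uc_{\gamma,T}$. For small $\delta$, every solution of (2) takes this action with probability one, and all returns have magnitude at most one. The gap is $(1-\zeta)^2c_{\gamma,T}\sqrt{2\delta}$. Let $\delta\to0$, then $\zeta\to0$ and $T\to\infty$. $\square$

## Proof of Lemma 4.4

We begin with a packing estimate. It uses Warren's theorem [16]: if $m\ge p$, then $m$ real polynomials of degree at most two in $p$ variables realize at most $(8em/p)^p$ sign vectors in $\{\pm1\}^m$.

**Lemma A.1.** *Let $F:\mathbb R^p\to\mathbb R^M$ have polynomial coordinates of degree at most two. For $\tau>0$ and $\epsilon\in(0,1]$, every $\epsilon\tau$-separated subset of $\{F(z):\|F(z)\|_2\le\tau\}$ has at most $(120e/\epsilon)^{2p}$ points.*

*Proof.* Rescale so that $\tau=1$, and let $K$ be the number of points. We may assume $\ell=(\log K)/p>1$.

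For two of the points $x,y$, consider the triangle with vertices $0$, $(x,1)$ and $(y,1)$. Its area is at least $\epsilon/2$ and at most the sine of its angle at $0$. That angle is therefore at least $\epsilon/2$. A standard Gaussian linear functional gives $(x,1)$ and $(y,1)$ opposite signs with probability equal to this angle as a fraction of a straight angle, hence at least $\epsilon/7$.

By a union bound, some $m=\lceil14\log K/\epsilon\rceil$ functionals give all $K$ points distinct sign vectors with no zero entry. Here $p\le m\le15p\ell/\epsilon$, so Warren's theorem gives $e^\ell\le120e\ell/\epsilon$. Since $\ell\le e^{\ell/2}$, the claim follows. $\square$

*Parametrization.* Fix the actions $(a_s)$. The tests are indexed by $z=(\theta,V)$ in a set $Z\subseteq[-1,1]^p$, where $p=|D|+S$. The set $Z$ contains $0$, where $f=0$. The map $z\mapsto f$ has degree at most two and is $4$-Lipschitz on $Z$ in the supremum norm. Put

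$$F(z)=\Big(\sqrt{n(s)\pi_B^s(b)}\,f_s(b)\Big)_{s,b},\qquad Y(z)=L(f)-\mathbb EL(f),$$

so that $\|F(z)\|_2^2=v(f)$.

The function $\log(1+x)$ is $2$-Lipschitz on $[-1/2,1]$. Thus $Y(z)-Y(z')$ is a sum of independent centered variables bounded by $16\|z-z'\|_\infty$, with total variance at most $4\|F(z)-F(z')\|_2^2$. By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$|Y(z)-Y(z')|\le c\big(\|F(z)-F(z')\|_2\sqrt t+\|z-z'\|_\infty t\big). \tag{7}$$

*Chaining.* Fix $\tau,u>0$ and let $Z_\tau=\{z\in Z:\|F(z)\|_2\le\tau\}$. For $j\ge1$, intersect the cover given by Lemma A.1 with a grid of cubes. This partitions $Z_\tau$ into at most $e^{cpj}$ cells, each of $F$-diameter at most $2^{1-j}\tau$ and supremum diameter at most $2^{1-j}$. Choose a representative in each cell, and use $0$ at level zero.

Link the representatives of each point at levels $j-1$ and $j$. There are at most $e^{2cpj}$ such links, and their two lengths are at most $6\cdot2^{-j}\tau$ and $6\cdot2^{-j}$. Apply (7) to every link with $t=(2cp+1)j+u$. Summing over $j$ and using the continuity of $Y$, we obtain, with probability at least $1-2e^{-u}$,

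$$\sup_{Z_\tau}|Y|\le c'\big(\tau\sqrt{p+u}+p+u\big). \tag{8}$$

*Peeling.* For each integer $k\ge1$, apply (8) with $\tau^2=k(p+u)$ and with confidence parameter $u+\log(4k^2)$. The total failure probability is less than $e^{-u}$. For a given test, take $k=\lfloor v(f)/(p+u)\rfloor+1$. Then

$$|Y|\le c'(p+u)\Big(\sqrt{k(1+\log4k^2)}+1+\log4k^2\Big)\le(p+u)\Big(\frac{k-1}4+c\Big)\le\frac{v(f)}4+c(p+u).$$

The middle inequality holds because the first bracket is $o(k)$.

If the second term attains the minimum in $\iota$, take $u=|D|\log A_1+\log(1/\eta)$ and a union bound over $(a_s)$. Otherwise, run the same argument with $z=(\theta,(q_s)_{s\in D})$, treating the $q_s$ as free vectors subject to the same range conditions. In that case $p=|D|(A_2+1)$ and $u=\log(1/\eta)$. Either way, with probability at least $1-\eta$, every test satisfies $|L-\mathbb EL|\le v/4+c_0\iota$.

Finally, $x-x^2\le\log(1+x)\le x-x^2/4$ on $[-1/2,1]$, and $\pi_B^s[f_s]=0$. Hence $-v\le\mathbb EL\le-v/4$, and the lemma follows. $\square$

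## Proof of Proposition 4.5

Fix $\nu\in\mathcal C_U$ and let $V=V^{\pi,\nu}$. For $s\in U$ and an action $a$, put $q=Q_V(s,a,\cdot)$, $m=\pi_B^s[q]$ and $\xi=q-m$. By (1), $q\in[0,1]$ on real actions. Also $\xi(\bot)=-1-m$.

Let $\theta$ maximize $G(\theta)=\hat\pi_B^s[\log(1+\theta\xi)]$ over $[0,1/(1+m)]$. On real actions, $\theta\xi\in[-1/2,1]$. Define

$$\mu^{s,a}(b)=\frac{\hat\pi_B^s(b)}{1+\theta\xi(b)},\qquad\mu^{s,a}(\bot)=\theta G'(\theta).$$

The masses of the real actions sum to $1-\theta G'(\theta)$. By optimality, $\theta=0$ or $G'(\theta)\ge0$, so $\mu^{s,a}$ is a distribution. Likewise, $\theta=1/(1+m)$ or $G'(\theta)\le0$. Therefore

$$\mu^{s,a}[\xi]=G'(\theta)\big(1-\theta(1+m)\big)\le0,\qquad D_{\rm KL}(\hat\pi_B^s\|\mu^{s,a})=G(\theta). \tag{9}$$

Let $\mu=\nu$ outside $U$. At each $s\in U$, select an action with the largest divergence, together with its $\theta$. Set $\theta_s=0$ on $D\setminus U$. This defines a test $f$ with $K_U(\mu)=L(f)\le\rho$.

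By (9), the Bellman operator of $(\pi,\mu)$ maps $V$ to a function at most $V$. This operator is a monotone contraction, so $V^{\pi,\mu}\le V$. Hence $\widehat W_U(\pi)\le J(\pi,\nu)$. Minimizing over $\nu$ completes the proof. $\square$

## Proof of Proposition 4.6

Let $\nu\in\mathcal C_U$ agree with $\mu$ outside $U$. Put $d=d_{\pi,\nu}$ and $V=V^{\pi,\mu}$. By (1), $-1\le V\le w$ and $|Q_V|\le1$. For $s\in U$ and $q_{s,a}=Q_V(s,a,\cdot)$, define

$$e_{s,a}=\big(\pi_B^s[q_{s,a}]-\mu^{s,a}[q_{s,a}]\big)_+,\qquad\sigma_{s,a}^2=\operatorname{Var}_{\pi_B^s}(q_{s,a}).$$

Let $E$ and $\Sigma$ be the sums of $e_{s,a}$ and $\sigma_{s,a}^2$ over $s\in U$ and $a$, with weights $d(s)\pi(a|s)$.

**Lemma A.2.** *We have $J(\pi,\nu)-J(\pi,\mu)\le E$ and $\Sigma\le1+4E$.*

*Proof.* Let $\mathbb E_s$ denote expectation over the actions of $(\pi,\nu)$ at $s$. For every function $h$ on states,

$$\sum_sd(s)\big(\gamma\mathbb E_sPh-h(s)\big)=-p_0[h]. \tag{10}$$

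Taking $h=V$ gives $J(\pi,\nu)-J(\pi,\mu)=\sum_sd(s)(\mathbb E_sQ_V-V(s))$. The terms outside $U$ vanish, so this is at most $E$.

The function $\psi(x)=(1-x)^2$ is convex, decreasing and $4$-Lipschitz on $[-1,1]$. For $s\in U$,

$$\pi_B^s[\psi(q_{s,a})]=\sigma_{s,a}^2+\psi(\pi_B^s[q_{s,a}])\ge\sigma_{s,a}^2-4e_{s,a}+\psi(\mu^{s,a}[q_{s,a}]).$$

By Jensen's inequality, the last term averages over $a$ to at least $\psi(V(s))$. Outside $U$, Jensen's inequality gives $\mathbb E_s\psi(Q_V)\ge\psi(V(s))$. Thus

$$\Sigma-4E\le\sum_sd(s)\big(\mathbb E_s\psi(Q_V)-\psi(V(s))\big).$$

Since $r\ge0$, we have $\psi(Q_V)\le\psi(\gamma PV)\le\gamma P\psi(V)+1-\gamma$. By (10), the right side is at most $1-p_0[\psi(V)]\le1$. $\square$

Write $\kappa=\kappa_U(\pi)$. If $\kappa=0$, then $E=0$ and the proposition follows. Otherwise, set

$$\theta_{s,a}=\frac{\beta d(s)}{\kappa n(s)}\mathbf 1\{e_{s,a}>0\}\le\beta,\qquad f_{s,a}=\theta_{s,a}\big(q_{s,a}-\pi_B^s[q_{s,a}]\big).$$

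Then $|f_{s,a}|\le1/8$, including at $\bot$.

For any distribution $\alpha$ and positive function $g$, Jensen's inequality and $\log x\le x-1$ give

$$\hat\pi_B^s[\log g]\le D_{\rm KL}(\hat\pi_B^s\|\alpha)+\alpha[g]-1. \tag{11}$$

With $g=1+f_{s,a}$ and $\alpha=\mu^{s,a}$, this reads

$$\theta_{s,a}e_{s,a}\le D_{\rm KL}(\hat\pi_B^s\|\mu^{s,a})-\hat\pi_B^s[\log(1+f_{s,a})]. \tag{12}$$

Every selection $(a_s)_{s\in U}$ defines a test, extended by zero to $D\setminus U$. Summing (12) with weights $n(s)$ and using Lemma 4.4, we get

$$\sum_{s\in U}n(s)\theta_{s,a_s}e_{s,a_s}\le K_U(\mu)+\rho+2\sum_{s\in U}n(s)\theta_{s,a_s}^2\sigma_{s,a_s}^2.$$

Average over $a_s\sim\pi(\cdot|s)$ and use $n(s)\theta_{s,a}^2\le\beta^2d(s)/\kappa$. This gives

$$E\le2\beta\Sigma+\kappa(K_U(\mu)+\rho)/\beta. \tag{13}$$

Since $\Sigma\le1+4E$ and $8\beta\le1/2$, it follows that $E\le4\beta+2\kappa(K_U(\mu)+\rho)/\beta$. Lemma A.2 and $J(\pi,\nu)\ge W_U(\pi)$ complete the proof. $\square$

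## Proof of Theorem 4.7

Work on $\mathcal E$ in the normalized game, and let $(\hat U,\hat\pi)$ solve (4). Fix $U$ and $\pi$, and put $x=\kappa_U(\pi)\rho$. For $\beta\in(0,1/16]$, Propositions 4.5 and 4.6 give

$$W_D(\hat\pi)\ge W_{\hat U}(\hat\pi)\ge\widehat W_{\hat U}(\hat\pi)\ge\widehat W_U(\pi)\ge W_U(\pi)-4\beta-4x/\beta.$$

If $\sqrt x\le1/16$, take $\beta=\sqrt x$, or let $\beta\to0$ when $x=0$. The loss is then at most $8\sqrt x$. Otherwise, the loss is at most $1\le16\sqrt x$. Multiplying by $2R_M$ proves (5).

Now impose the additional constraint. The proxy built for Proposition 4.5 remains feasible, because (11) with $\alpha=\pi_B^s$ and $g=1+\theta\xi$ gives $G(\theta)\le\delta$. Hence (5) still holds.

For any feasible proxy, use the notation of Lemma A.2 and put $f=\beta(q_{s,a}-\pi_B^s[q_{s,a}])$. Apply (11) first with $(\alpha,g)=(\mu^{s,a},1+f)$ and then with $(\pi_B^s,1/(1+f))$. Add the two inequalities and use $1/(1+f)\le1-f+2f^2$. This gives

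$$\beta e_{s,a}\le2\delta+2\beta^2\sigma_{s,a}^2.$$

Hence $E\le2\beta\Sigma+2\delta/((1-\gamma)\beta)$. Using this in place of (13), the same argument applies with $x=\delta/(1-\gamma)$. $\square$

## Proof of Theorem 4.8 and Equation (6)

We use Assouad's method and a two-point test [18]. Put $m=S-1$ and $k=\min\{\lfloor A_2/2\rfloor,\lfloor\log_2A_1\rfloor\}$. The game starts uniformly at one of $m$ states and then enters a zero-reward absorbing state. The learner plays $a\in\{\pm1\}^k$, the target plays $(j,x)\in\{1,\dots,k\}\times\{\pm1\}$, and the reward is $a_jx$. Thus $\kappa=1/(mn)$ and $\iota\le4mk+\log(1/\eta)$.

For $\omega\in\{\pm1\}^{m\times k}$ and $\epsilon\le1/4$, let

$$\pi_B^s(j,x)=\frac{1+\epsilon\omega_{sj}x}{2k}.$$

If $\bar a_{sj}$ is the mean of $a_j$ at $s$ under the learned policy, then

$$\mathrm{gap}=\frac\epsilon{mk}\sum_{s,j}(1-\omega_{sj}\bar a_{sj})\in[0,2\epsilon].$$

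Two targets that differ in one coordinate of $\omega$ induce data laws with KL divergence $\frac{n\epsilon}k\log\frac{1+\epsilon}{1-\epsilon}\le3n\epsilon^2/k$.

*Dimension term.* Take $\epsilon=\frac14\min\{1,\sqrt{\kappa mk}\}$ and draw $\omega$ uniformly. By Pinsker's inequality, neighboring data laws have total variation at most $1/3$. Hence $\mathbb E[\omega_{sj}\bar a_{sj}]\le1/3$, and the expected gap is at least $2\epsilon/3$. Since the gap is at most $2\epsilon$, for some $\omega$ it is at least $\epsilon/3$ with probability at least $1/5>\eta$.

*Confidence term.* Take $\epsilon=\frac14\min\{1,\sqrt{\kappa\log(1/\eta)}\}$ and compare $\omega\equiv1$ with $\omega\equiv-1$. The two gaps of any policy sum to $2\epsilon$. The divergence between the data laws is at most $3mn\epsilon^2\le\frac3{16}\log(1/\eta)$. The Bretagnolle–Huber inequality states that $\mathbb P(H)+\mathbb Q(H^c)\ge\frac12e^{-D_{\rm KL}(\mathbb P\|\mathbb Q)}$ for every event $H$. So, under one of the two targets, the gap is at least $\epsilon$ with probability at least $\frac14\eta^{3/16}>\eta$.

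The larger of the two bounds proves the theorem.

The upper bound in (6) follows from Theorem 4.7. For the lower bound, take $n=\lceil(1-\gamma)N/(Cm)\rceil$, so that

$$(1-\gamma)N/C\le mn\le2(1-\gamma)N/C\le N/2.$$

Place the remaining observations at the absorbing state, where all targets act identically. Its visitation-to-count ratio is at most $2/((1-\gamma)N)$, so the concentrability condition holds. The two bounds above are unchanged, and $mk\ge cS\min\{A_2,\log A_1\}$. Scaling the rewards by $R_M$ gives (6). $\square$

## Proof of Corollary 4.9

Give each state an independent infinite sequence of draws from $\pi_B^s$, and reveal its next entry whenever the state is logged. This reproduces the law of the data. There are at most $(2+\log_2N)^S$ vectors of rounded counts. Apply Lemma 4.4 to each vector with failure probability $\eta/(2+\log_2N)^S$. With probability at least $1-\eta$, the event $\mathcal E$ then holds for the realized vector. The proof of Theorem 4.7 is deterministic on this event. $\square$

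## Proof of Theorem 5.1(i)

Work on $\mathcal E$, and let $\Phi(\pi)$ be the inner minimum in (3).

*Lower bound on $\Phi$.* An ordinary policy $\mu$ is a $U$-proxy with $K_U(\mu)\le K_D(\mu)$ and $J(\pi,\mu)\ge0$. Write $\kappa=\kappa_U(\pi)$. Optimizing Proposition 4.6 as in the proof of Theorem 4.7 gives

$$W_U(\pi)-J(\pi,\mu)\le16\sqrt{\kappa(K_D(\mu)+\rho)/2}\le\lambda(K_D(\mu)+\rho)+32\kappa/\lambda.$$

Therefore $\Phi(\pi)\ge W_U(\pi)-\lambda\rho-32\kappa/\lambda$.

*Upper bound on $\Phi$.* Let $\nu$ attain $W_D(\pi_\lambda)$ and put $V=V^{\pi_\lambda,\nu}$. Let $\xi_{s,a}$ be $Q_V(s,a,\cdot)$ centered under $\pi_B^s$, so that $|\xi_{s,a}|\le1$ on real actions. With $\beta=N^{-1/4}\le1/2$, define

$$k_s=n(s)\max_a\big(\hat\pi_B^s[\log(1+\beta\xi_{s,a})]\big)_+.$$

Lemma 4.4 gives $\sum_sk_s\le\rho$. Let $\mu=\nu$ outside $D$, and define $\mu$ on $D$ as follows.

- If $k_s\le\beta^2n(s)$, take $\mu^s=\hat\pi_B^s$, at no cost. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, we have $\mu^s[\xi_{s,a}]\le2\beta$ for every $a$.
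- Otherwise, take $\mu^s=(1-\beta)\pi_B^s+\beta\hat\pi_B^s$. Then $\mu^s[\xi_{s,a}]\le\beta$, and the cost is at most $n(s)\log(1/\beta)\le k_s\beta^{-2}\log(1/\beta)$.

The Bellman operator of $(\pi_\lambda,\mu)$ maps $V$ to a function at most $V+2\beta$. Hence

$$\Phi(\pi_\lambda)\le W_D(\pi_\lambda)+\frac{2\beta}{1-\gamma}+\lambda\rho\beta^{-2}\log(1/\beta).$$

Combining the two bounds through $\Phi(\pi_\lambda)\ge\Phi(\pi)$ and substituting $\lambda=N^{-3/4}$ proves the claim. $\square$
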